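# What a Service Can Learn from the Users Who Choose It

Claude

*Autonomous unpublished manuscript*

## Abstract

A service in a competitive market receives data only from the users who pick it. Gradient methods on such data reach stationary points, which may be poor. We ask what one uncoordinated service can achieve *globally*, against arbitrary rivals that it never observes, and we determine the minimax regret for three objectives. With Boltzmann-rational users, $d$ parameters and $T$ rounds, it is $\tilde\Theta(\sqrt{dT})$ for market share and $\tilde\Theta(d^{1/3}T^{2/3})$ for user welfare, although both objectives are non-convex. For accuracy on the whole population it is $\Theta(Te^{-\sqrt{2g\log T}})$ in each fixed dimension, with an explicit constant $g$. Thus a service can escape overspecialization with no outside information, but in the worst case at no polynomial rate. For users who mix best response with uniform choice, the welfare rate is unchanged and the other two objectives have linear minimax regret.

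## 1. Introduction

Recommenders, search engines and language assistants train on the traffic that they win. A user who is served better elsewhere leaves no record: the service learns neither who the user was nor what the rival offered. Its data are therefore filtered by its own model and by models that it cannot see.

Su and Dean (2024) formalized this situation for streaming users. They proved that Multi-learner Streaming Gradient Descent (MSGD), in which the chosen service takes a gradient step, converges to stationary points of the overall user loss. They left open the analysis of Boltzmann-rational users, and the objectives of market share and population accuracy. Narang et al. (2026) then showed that MSGD can end at models with arbitrarily poor population loss. Their remedy for this *overspecialization trap* requires covariates from the whole population and queries to rival models.

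These results concern particular algorithms. They do not tell us whether the traps belong to gradient descent or to the data. In this paper we determine what *any* algorithm can learn from the users who choose it.

The starting point is that a user's choice depends on our model through one number, its loss. Each user thus has a one-dimensional *demand curve*, and we observe one censored draw from it. Market share requires interpolating this curve, welfare requires integrating it, and accuracy requires extrapolating it to a service that everyone would choose. These three operations have different statistical prices.

Our contributions are as follows.

1. We give global regret bounds of $\tilde O(\sqrt{dT})$ for market share and $\tilde O(d^{1/3}T^{2/3})$ for welfare. Neither needs convex losses. The welfare bound holds for every unknown choice rule under which the service is chosen with probability bounded away from zero.
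2. We show that a variant of MSGD with signed weights has vanishing average regret on the whole population of Boltzmann-rational users. We find the optimal dependence on $T$ up to a constant factor.
3. We prove matching lower bounds for all three objectives under both behavior models considered by Su and Dean (Theorem 5.1).

## 2. Related Work

Three lines of work are relevant.

The first is *learning under user choice*. Ginart et al. (2021), Dean et al. (2024) and Su and Dean (2024) study the specialization caused by local updates. Bose et al. (2024) obtain approximation guarantees by initializing all services centrally. Ben-Porat and Tennenholtz (2017) learn a best response for market share from an uncensored sample. Our setting is an instance of performative prediction (Perdomo et al., 2020). There, the general global guarantee of Jagadeesan et al. (2022) is $\tilde O(T^{(d'+1)/(d'+2)})$, where the zooming dimension $d'$ can be as large as $d$. Our exponents do not depend on the dimension.

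The second is *online learning with partial feedback*. Algorithm 1 builds on exponential weights with optimistic bonuses (Auer et al., 2002), and our market share estimator adapts the least-squares estimator of linear bandits (Dani et al., 2007). Unlike in a contextual bandit, the user is revealed only after the action, and only on success. Cesa-Bianchi et al. (2025) showed that welfare, being an integral of demand, has regret of order $T^{2/3}$ when the policy is one tax rate. Our welfare lower bound uses their mechanism. The new part is an estimator that works for a whole model class. Lattimore (2022) showed that partial monitoring games with infinitely many outcomes can have any regret exponent in $[1/2,1]$.

The third is *estimation of the unseen*. Selection bias can be removed by an instrument that drives participation to one (Heckman, 1990), but our service has no such instrument. The analytic form of the logit has been used for identification by Fox et al. (2012). Approximation theory gives rates for population recovery (Moitra and Saks, 2013; Polyanskiy et al., 2017) and for support size (Wu and Yang, 2019). We borrow from that literature the pairing of Chebyshev estimators with moment-matching lower bounds.

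## 3. Problem Setting

**Notation.** There are $k\ge2$ services. We take the viewpoint of service 1 and call the others its rivals. Its model $\theta$ lies in a compact convex set $\mathcal C\subset\mathbb R^d$, and a user $x$ suffers loss $\ell(x,\theta)$. The symbols $c,C$ denote positive constants that depend only on $k$ and on the behavior parameter $\zeta$ or $\alpha$ below.

**Assumption 1.** In some norm, $\mathcal C$ has diameter $D$ and each $\ell(x,\cdot):\mathcal C\to[0,1]$ is $L$-Lipschitz.

We write $\Lambda=\max\{1,LD\}$ and $H=d\log(3\Lambda T)$.

### 3.1 User-Service Interaction Dynamics

Round $t=1,\dots,T$ has three steps.

1. The environment, knowing all earlier rounds, picks a user $x^t$ and the rivals' losses $v_2^t,\dots,v_k^t\in[0,1]$. These determine a *demand curve* $q^t:[0,1]\to[0,1]$.
2. The service deploys $\theta^t$, using only its past observations and its own randomness.
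3. The user chooses the service with probability $q^t(\ell(x^t,\theta^t))$. Let $Y^t$ indicate this event. The service sees $x^t$ if $Y^t=1$, and nothing otherwise.

Rivals may learn by any method and may use other model classes or features. We write $\mathbb E_t$ for expectation given the earlier rounds and step 1 of round $t$.

**Bounded rationality.** With probability $\zeta$ the user picks a service uniformly. Otherwise the user picks the smallest loss, breaking ties uniformly. Apart from ties,
$$q(u)=\zeta/k+(1-\zeta)\mathbf 1\{u<\min\nolimits_j v_j\}.$$

**Boltzmann rationality.** The user picks each service with probability proportional to $e^{-\alpha\cdot\text{loss}}$. Then $q=q_W$, where
$$q_W(u)=\frac{e^{-\alpha u}}{e^{-\alpha u}+W},\qquad W=\sum_{j\ge2}e^{-\alpha v_j}\in[W_-,W_+]:=[(k-1)e^{-\alpha},\,k-1].$$

Some results allow arbitrary Borel demand curves, subject to the following condition.

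**Assumption 2.** Every $q^t$ is bounded below by a known $p>0$.

In the two models above, $p=\zeta/k$ and $p=1/(1+(k-1)e^\alpha)$ respectively.

### 3.2 Learning Objectives

With $u=\ell(x^t,\theta)$, the costs for market share, welfare and population accuracy are
$$c^t_{\rm sh}(\theta)=1-q^t(u),\qquad c^t_{\rm wel}(\theta)=\int_0^u q^t(s)\,ds,\qquad c^t_{\rm acc}(\theta)=u.$$
All three lie in $[0,1]$ and are incurred whether or not the user is seen. For each, the regret is
$$R_T=\sup_{\theta\in\mathcal C}\ \mathbb E\sum_{t=1}^T\big(c^t(\theta^t)-c^t(\theta)\big).$$
The benchmark is the globally best fixed model against the rivals' actual play.

## 4. Algorithms for an Uncoordinated Service

### 4.1 Properties of the Learning Objectives

**Property 1: Welfare is the area under the demand curve.** Under bounded rationality, the overall loss $f$ of Su and Dean is the expectation of
$$(1-\zeta)\min\{u,v_2,\dots,v_k\}+\frac\zeta k\Big(u+\sum_jv_j\Big)=\int_0^uq(s)\,ds+\frac\zeta k\sum_jv_j.$$
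The last term cancels in the regret, so welfare regret is exactly regret for $f$. For Boltzmann users, the standard welfare cost is $-\frac1\alpha\log(e^{-\alpha u}+W)$. Up to a constant, this is the expected loss of the chosen option including the user's taste shock (McFadden, 1981). Its derivative in $u$ is again $q(u)$. In both cases the expected MSGD step is a gradient step on $c_{\rm wel}$.

**Property 2: Non-convexity.** The share and welfare costs can be non-convex even for linear losses. For example, take $\mathcal C=[0,1]^d$ and rival losses $1/2$. Give each edge of a graph two bounded rational users, with losses $\frac12\pm\frac12(\theta_i-\theta_j)$. The mean welfare cost is a constant minus $\frac{1-\zeta}4\mathbb E|\theta_i-\theta_j|$, so minimizing it solves MAX-CUT. For these two objectives we therefore aim at statistical efficiency only.

### 4.2 Optimistic Exponential Weights

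Let $\mathcal H\subset\mathcal C$ be a $1/(LT)$-net with $\log|\mathcal H|\le H$. It exists by the usual volume bound.

**Definition 4.1.** Let $M\ge1$. A *$(\gamma,M)$-estimator* specifies, for each fully supported distribution $\pi$ on $\mathcal H$:

- a random deployment, which with probability $1-\gamma$ is a draw from $\pi$;
- numbers $Z(h)$, computed from $\pi$, the user $x$ and the randomness of the deployment;
- numbers $V(h)$, computed from $\pi$ and $x$.

We require that, for a reward of the form $r^t(h)=b^t-c^t(h)\in[-1,1]$, with $b^t$ independent of $h$,
$$\big|\mathbb E_t[Y^tZ(h)]-r^t(h)\big|\le \frac{V(h)}T,\qquad \mathbb E_t[Z(h)^2]\le V(h),\qquad \sum_h\pi(h)V(h)\le M.\tag{1}$$

> **Algorithm 1: Optimistic exponential weights.**
> Set $\eta=\frac14\sqrt{pH/(MT)}$ and let $\pi^1$ be uniform on $\mathcal H$. In round $t$:
> 1. Deploy as the estimator prescribes for $\pi^t$.
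> 2. If not chosen, set $\hat r^t=0$. If chosen, clip $Z(h)$ to $[-1/\eta,1/\eta]$, call the result $\bar Z(h)$, and set
> $$\hat r^t(h)=\bar Z(h)\,\mathbf 1\{\eta V(h)\le1\}+\tfrac2p\min\{\eta V(h),1\}.$$
> 3. Set $\pi^{t+1}(h)\propto\pi^t(h)\,e^{\eta\hat r^t(h)}$.

The bonus favors models that would have treated this user unusually. The factor $1/p$ accounts for similar users who went elsewhere.

### 4.3 Reweighted Streaming Gradient Descent

For accuracy under Boltzmann choice, the relevant constants are
$$\kappa=\frac{1+(k-1)e^\alpha}{k},\qquad g=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.$$
Here $\kappa$ is the largest factor by which the rivals can change our probability of being chosen.

**Assumption 3.** The norm is Euclidean, each $\ell(x,\cdot)$ is convex, and $\mathcal C$ contains the ball of radius $r_0$ about $0$.

We write $\nabla\ell$ for a subgradient of norm at most $L$.

> **Algorithm 2: Reweighted streaming gradient descent.**
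> The inputs are $\epsilon\in(0,1)$ and a step size $\eta$. Set $\bar n=\lceil\log(1/\epsilon)/g\rceil$, $J=\lceil2\Lambda\bar n/\epsilon\rceil$ and $\bar\theta^1=0$. In round $t$:
> 1. The *anchors* are $\bar\theta^t$ and $\pm r_0e_1,\dots,\pm r_0e_d$. List the $N=(2d+1)J$ models $(i/J)z$, for anchors $z$ and $1\le i\le J$.
> 2. With probability $\epsilon$ deploy a uniform entry of the list. Otherwise deploy $\bar\theta^t$.
> 3. If chosen, find the anchor $z$ maximizing $\delta=\ell(x^t,z)-\ell(x^t,0)$, breaking ties in a fixed order. If $\delta>\epsilon$, put $n=\lceil\log(\delta/\epsilon)/g\rceil$. For $1\le j\le n$, *node $j$* is the first entry on the ray to $z$ whose loss $u_j$ is at least $\ell(x^t,0)+j\delta/n$.
> 4. If the deployed entry was node $j$, set $\omega^t=Nw_j/\epsilon$, with $w_j$ from Lemma 4.4. In every other case, including when not chosen, set $\omega^t=0$.
> 5. Set $\bar\theta^{t+1}=\mathrm{Proj}_{\mathcal C}\big(\bar\theta^t-\eta\,\omega^t\nabla\ell(x^t,\bar\theta^t)\big)$.

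A round takes time polynomial in $d$, $\Lambda$ and $1/\epsilon$, and no user data are stored.

### 4.4 Estimators of the Learning Objectives

The next three lemmas carry out the interpolation, integration and extrapolation.

**Lemma 4.2.** *Suppose every $q^t$ is uniformly within $1/T$ of a polynomial of degree less than $m$. Then $c_{\rm sh}$ has a $(0,2m)$-estimator.*

**Lemma 4.3.** *For arbitrary demand curves and every $\gamma\in(0,1]$, $c_{\rm wel}$ has a $(\gamma,\Lambda/\gamma)$-estimator.*

**Lemma 4.4.** *There is $C_0=C_0(k,\alpha)\ge1$ with the following property. Let $\delta\in(0,1]$, and let $u_1,\dots,u_n\in[0,1]$ satisfy $|u_i-u_j|\ge|i-j|\delta/(2n)$. Then there are explicit real weights with $|w_j|\le(C_0/\delta)^n$ such that*
$$\max\{0,\,1-4e^{-gn}\}\le\sum_{j=1}^nw_j\,q_W(u_j)\le1\qquad\text{for all }W\in[W_-,W_+].$$

*Proof sketch.* For Lemma 4.2 we regress on polynomials in the observed user's loss. For Lemma 4.3 we deploy a random point between two independent draws from $\pi$. If $G$ is the distribution function of the loss under $\pi$, the two draws straddle level $s$ with probability $2G(s)(1-G(s))$. This is twice the variance, under $\pi$, of the coefficient of $q(s)$ in the welfare cost. Every level is therefore explored in proportion to its importance. For Lemma 4.4 we use a rational analogue of a Chebyshev polynomial. Full proofs are in Appendices B.1–B.3.

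Lemma 4.4 replaces inverse propensity weighting. It gives a user total weight nearly one, although that user's propensity is never learned.

## 5. Minimax Regret Analysis

The *minimax regret* is the infimum over algorithms of the supremum of $R_T$ over environments. In defining it we take $\mathcal C=[0,1]^d$ and allow all convex losses into $[0,1]$ that are 1-Lipschitz in the maximum norm.

**Theorem 5.1 (Main theorem).** *Fix $k\ge2$, $\alpha>0$ and $\zeta\in(0,1)$. For $T\ge Cd$, the minimax regret is as follows.*

| | Market share | Welfare | Population accuracy |
|---|---|---|---|
| Boltzmann | $\tilde\Theta(\sqrt{dT})$ | $\tilde\Theta(d^{1/3}T^{2/3})$ | $\Theta\big(Te^{-\sqrt{2g\log T}}\big)$ |
| Bounded rational | $\Theta(T)$ | $\tilde\Theta(d^{1/3}T^{2/3})$ | $\Theta(T)$ |

*The tilde hides at most a factor $\log T$. The constants depend only on $k,\alpha,\zeta$, except that the Boltzmann accuracy upper bound also carries a factor $d^{5/4}$.*

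### 5.1 Upper Bounds

The upper bounds hold more generally than the table requires.

**Theorem 5.2.** *Let Assumptions 1 and 2 hold.*

*(a) Suppose every $q^t$ extends holomorphically to $\{|\operatorname{Im}u|<s\}$ with modulus at most $B$. Then Algorithm 1 has market share regret $O_{s,B}\big(\sqrt{HT\log(2T)/p}\big)$.*

*(b) For arbitrary demand curves, Algorithm 1 has welfare regret at most $9(\Lambda H/p)^{1/3}T^{2/3}+1$.*

*(c) For Boltzmann users and under Assumption 3, Algorithm 2, suitably tuned, has accuracy regret at most*
$$C\sqrt d\,\big(D/r_0+\Lambda^{3/2}\big)\,T e^{-\sqrt{2g\log T}}.$$

Boltzmann curves satisfy (a) with $s=1/\alpha$ and $B=1$, because $\operatorname{Re}(We^{\alpha u})>0$ on that strip. So (a) also covers users with different, unknown values of $\alpha$ below a known bound. The upper bounds in the table follow from (a), (b), the trivial bound $T$, and (c) applied to the centered cube.

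Parts (a) and (b) rest on the following lemma.

**Lemma 5.3.** *With a $(\gamma,M)$-estimator, the regret of Algorithm 1 against $\mathcal H$ is at most $8\sqrt{MHT/p}+\gamma T$.*

The rate in (c) comes from users whose loss barely depends on the model. A user whose loss varies by $\delta$ needs weights accurate to $\epsilon/\delta$, hence about $g^{-1}\log(\delta/\epsilon)$ nodes. Each node multiplies the variance by about $\delta^{-2}$. The worst case is $\delta=\sqrt\epsilon$, which requires $\log T\approx\log^2(1/\epsilon)/(2g)$.

**Remark 5.4.** Suppose that always $\delta\ge\delta_0>0$, as holds for uniformly strongly convex losses or for squared loss with an intercept. Then the weights are $O(\epsilon^{-\chi})$ with $\chi=g^{-1}\log(C_0/\delta_0)$. The same proof gives the polynomial rate $O(T^{1-1/(5+2\chi)})$.

Since rivals are arbitrary, all services can have these guarantees at once.

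**Corollary 5.5.** *Let users be i.i.d., and let all $k$ services run Algorithm 1 with independent randomness, each with regret at most $R$. Write $\Theta^t$ for the deployed profile.*

*(i) For the share objective, the time-averaged law of $\Theta^t$ is an $(R/T)$-approximate coarse correlated equilibrium of the market share game.*

*(ii) For the welfare objective and bounded rational users, the total utility $U=1-f$ satisfies*
$$\frac1T\sum_t\mathbb E\,U(\Theta^t)\ge\frac12\max_\Theta U(\Theta)-\frac{kR}{2T}.$$

### 5.2 Lower Bounds

The lower bounds (Appendix B.7) use only linear losses. For share and welfare, the rivals deploy models from $\mathcal C$ under the same loss as ours. For accuracy, users and rival losses are i.i.d., and the rival losses are unrestricted in $[0,1]$. In the Boltzmann case they depend on user attributes that our service does not see.

Two features of the setting cannot be dropped.

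**Proposition 5.6.** *(i) For perfectly rational users ($\zeta=0$) and the Euclidean unit ball, every algorithm has worst-case regret at least $T/8$ for each objective whenever $T\le e^{d/8}/2$.*

*(ii) For Boltzmann users and $k\ge3$, the expected loss of the chosen service, with taste shocks omitted, has minimax regret $\Theta(T)$.*

By (i), a small fraction of random choices reduces the number of users needed for welfare from exponential in $d$ to nearly linear. Su and Dean observed that, under Boltzmann choice, the gradient of the objective in (ii) involves the rivals' losses. Part (ii) shows that no unilateral algorithm overcomes this against arbitrary rivals. Theorem 5.2(b) shows that the obstacle disappears once welfare includes the users' tastes.

## 6. Discussion

Self-selected data allow a service to compete with its globally best model for welfare under any choice rule with a probability floor, and for market share under any analytic one. For population accuracy the behavior model is decisive. In the worst case, overspecialization cannot be escaped under bounded rationality, whereas under Boltzmann rationality it can be escaped with quasi-polynomially many users.

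The results have limits. They are theoretical, and we report no experiments. Algorithm 1 takes time exponential in $d$. Algorithm 2 needs the exact value of $\alpha$, and its constants are large. We have not determined the optimal dependence on $p$, or the accuracy rate when rivals must use our own model class and loss.

## References

- Auer, Cesa-Bianchi, Freund, Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
- Ben-Porat, Tennenholtz (2017). Best response regression. *NeurIPS.*
- Blum, Hajiaghayi, Ligett, Roth (2008). Regret minimization and the price of total anarchy. *STOC.*
- Borwein, Erdélyi (1995). *Polynomials and Polynomial Inequalities.* Springer.
- Bose, Curmei, Jiang, Morgenstern, Dean, Ratliff, Fazel (2024). Initializing services in interactive ML systems for diverse users. *NeurIPS.*
- Cesa-Bianchi, Colomboni, Kasy (2025). Adaptive maximization of social welfare. *Econometrica.*
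- Dani, Hayes, Kakade (2007). The price of bandit information for online optimization. *NeurIPS.*
- Dean, Curmei, Ratliff, Morgenstern, Fazel (2024). Emergent specialization from participation dynamics and multi-learner retraining. *AISTATS.*
- Fox, Kim, Ryan, Bajari (2012). The random coefficients logit model is identified. *J. Econometrics.*
- Ginart, Zhang, Kwon, Zou (2021). Competing AI: How does competition feedback affect machine learning? *AISTATS.*
- Heckman (1990). Varieties of selection bias. *Amer. Econ. Rev.*
- Jagadeesan, Zrnic, Mendler-Dünner (2022). Regret minimization with performative feedback. *ICML.*
- Lattimore (2022). Minimax regret for partial monitoring: infinite outcomes and Rustichini's regret. *COLT.*
- McFadden (1981). Econometric models of probabilistic choice. In *Structural Analysis of Discrete Data with Econometric Applications.*
- Moitra, Saks (2013). A polynomial time algorithm for lossy population recovery. *FOCS.*
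- Narang, Dean, Ratliff, Fazel (2026). Dynamics of learning under user choice: overspecialization and peer-model probing. arXiv:2602.23565.
- Perdomo, Zrnic, Mendler-Dünner, Hardt (2020). Performative prediction. *ICML.*
- Polyanskiy, Suresh, Wu (2017). Sample complexity of population recovery. *COLT.*
- Su, Dean (2024). Learning from streaming data when users choose. *ICML.* arXiv:2406.01481.
- Trefethen (2013). *Approximation Theory and Approximation Practice.* SIAM.
- Vetta (2002). Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions. *FOCS.*
- Wu, Yang (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*
- Zinkevich (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML.*

## A. Background Results

**(F1) Bernstein's theorem** (Trefethen, 2013, Theorem 8.2, with ellipse parameter $1+2s$). Let $q$ be real on $[0,1]$ and holomorphic with $|q|\le B$ on $\{|\operatorname{Im}u|<s\}$. Then on $[0,1]$ it is within $(B/s)(1+2s)^{-n}$ of a real polynomial of degree at most $n$.

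**(F2) Chebyshev's growth bound** (Borwein and Erdélyi, 1995). If $P$ is a real polynomial of degree at most $n$ and $|P|\le1$ on $[-1,1]$, then $|P(y)|\le(2|y|)^n$ for real $y$ with $|y|\ge1$.

**(F3) Exponential weights.** If $\eta\hat r^t\le2$ always, then for every $h\in\mathcal H$,
$$\sum_t\big(\hat r^t(h)-\langle\pi^t,\hat r^t\rangle\big)\le \frac H\eta+2\eta\sum_t\langle\pi^t,(\hat r^t)^2\rangle.$$
This follows by telescoping the normalizing constants and using $e^z\le1+z+2z^2$ for $z\le2$.

**(F4) Projected gradient descent** (Zinkevich, 2003). If $\bar\theta^{t+1}=\mathrm{Proj}_{\mathcal C}(\bar\theta^t-\eta\xi^t)$, then for every $\theta\in\mathcal C$,
$$\sum_t\langle\xi^t,\bar\theta^t-\theta\rangle\le \frac{D^2}{2\eta}+\frac\eta2\sum_t\|\xi^t\|^2.$$

## B. Omitted Proofs

In B.1 and B.2 we fix a round, drop its index, and write $u(h)=\ell(x,h)$.

### B.1 Proof of Lemma 4.2

Deploy $\theta\sim\pi$ and take $r(h)=q(u(h))$. The functions $h\mapsto P(u(h))$ with $\deg P<m$ form a subspace of $L^2(\pi)$ of dimension at most $m$. Let $\Pi$ be the orthogonal projection onto it, and let $\varphi_1=1,\varphi_2,\dots$ be an orthonormal basis. Define
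$$K(h,h')=\sum_i\varphi_i(h)\varphi_i(h'),\qquad Z(h)=K(h,\theta),\qquad V(h)=2K(h,h).$$
Then $\mathbb E_t[Z(h)^2]=K(h,h)\ge1$ and $\sum_h\pi(h)V(h)\le2m$. Moreover $\mathbb E_t[YZ(h)]=(\Pi r)(h)$.

Write $r=P\circ u+\xi$ with $\|\xi\|_\infty\le1/T$. By Cauchy–Schwarz,
$$|(\Pi r)(h)-r(h)|=|(\Pi\xi)(h)-\xi(h)|\le\frac{\sqrt{K(h,h)}+1}{T}\le\frac{V(h)}T.\qquad\square$$

### B.2 Proof of Lemma 4.3

**Deployment.** With probability $1-\gamma$ deploy a draw from $\pi$. Otherwise *explore*: draw $h_0,h_1\sim\pi$ and a uniform $\lambda\in[0,1]$ independently, and deploy $(1-\lambda)h_0+\lambda h_1$. Let $S$ be the user's loss at the deployed model.

**A level-crossing identity.** Let $G(s)=\pi\{h:u(h)\le s\}$ and $\bar G=1-G$. On an exploration round put $\phi(\lambda')=\ell(x,(1-\lambda')h_0+\lambda'h_1)$. If $\phi(0)>\phi(1)$, swap the labels of $h_0,h_1$ and replace $\lambda$ by $1-\lambda$. The deployed model is unchanged, and $\lambda$ is still uniform given $(x,h_0,h_1)$. Define
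$$\phi^*(\lambda')=\min\Big\{\phi(1),\ \max_{[0,\lambda']}\phi\Big\}.$$
This function is nondecreasing and $\Lambda$-Lipschitz, and it runs from $\phi(0)$ to $\phi(1)$. It is locally constant wherever it differs from $\phi$.

Let $\Gamma\in[0,\Lambda]$ be the derivative of $\phi^*$ at $\lambda$. Set $\Gamma=0$ if the derivative does not exist or the round is not an exploration round. For bounded Borel $\psi$, a change of variables gives
$$\int_0^1(\phi^*)'\,\psi(\phi)=\int_0^1(\phi^*)'\,\psi(\phi^*)=\int_{\phi(0)}^{\phi(1)}\psi(s)\,ds.$$
The event $\phi(0)\le s<\phi(1)$ has probability $2G(s)\bar G(s)$. Hence
$$\mathbb E_t[\Gamma\psi(S)]=2\gamma\int_0^1G(s)\bar G(s)\psi(s)\,ds.\tag{2}$$

**The estimator.** Let $I=\{s:0<G(s)<1\}$ and $a_h(s)=\mathbf 1\{u(h)\le s\}-G(s)$. Since $\pi$ has full support, $a_h$ vanishes off $I$. Also $\sum_h\pi(h)a_h^2=G\bar G$. Take
$$r(h)=\langle\pi,c_{\rm wel}\rangle-c_{\rm wel}(h)=\int_Iq\,a_h,$$
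$$Z(h)=\frac{\Gamma\,a_h(S)}{2\gamma\, G(S)\bar G(S)}\mathbf 1\{S\in I\},\qquad V(h)=\frac{\Lambda}{2\gamma}\int_I\frac{a_h^2}{G\bar G}.$$
The function $G$ takes finitely many values, so all integrands are bounded.

By (2), $\mathbb E_t[YZ(h)]=\mathbb E_t[q(S)Z(h)]=r(h)$. By (2) and $\Gamma^2\le\Lambda\Gamma$, we get $\mathbb E_t[Z(h)^2]\le V(h)$. Finally, $\sum_h\pi(h)V(h)=\Lambda|I|/(2\gamma)\le\Lambda/\gamma$. $\square$

### B.3 Proof of Lemma 4.4

We use the classical Chebyshev–Markov rational functions (see Borwein and Erdélyi, 1995) and verify the properties needed.

**Construction.** Put $y_j=e^{-\alpha u_j}$ and substitute
$$W=\frac{W_++W_-}2-\frac{W_+-W_-}4\Big(z+\frac1z\Big).$$
The unit circle maps onto $[W_-,W_+]$, and $z=0$ maps to $\infty$. The point $W=-y_j$ corresponds to
$$z_j=\frac{\sqrt{\kappa_j}-1}{\sqrt{\kappa_j}+1},\qquad\text{where}\quad\kappa_j=\frac{W_++y_j}{W_-+y_j}.$$
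Since $y_j\ge e^{-\alpha}$, we have $1<\kappa_j\le\kappa$, and so $0<z_j\le e^{-g}$.

Let $b(z)=\prod_j\frac{z_j-z}{1-z_jz}$. Because $b(1/z)=1/b(z)$, the function $S=\frac12(b+1/b)$ is a real rational function of $W$. Its only poles are simple ones at the distinct points $-y_j$. It takes values in $[-1,1]$ on $[W_-,W_+]$, where $|b|=1$. Its value at infinity satisfies $S_\infty\ge\max\{1,e^{gn}/2\}$. Define
$$F(W)=\frac{S_\infty-S(W)}{S_\infty+1}.$$
On $[W_-,W_+]$ we have $1\ge F\ge1-2/(S_\infty+1)\ge\max\{0,1-4e^{-gn}\}$. As $F(\infty)=0$, partial fractions give
$$F(W)=\sum_j\frac{w_jy_j}{W+y_j}=\sum_jw_jq_W(u_j),$$
which defines the weights.

**Size of the weights.** The polynomial $P(W)=F(W)\prod_j(W+y_j)$ has degree less than $n$, and $|P|\le k^n$ on $[W_-,W_+]$. By (F2), $|P(-y_j)|\le C^n$. Also
$$\prod_{i\ne j}|y_i-y_j|\ge\Big(\frac{\alpha e^{-\alpha}\delta}{2n}\Big)^{n-1}(j-1)!\,(n-j)!\ge\Big(\frac{\alpha e^{-\alpha}\delta}{4}\Big)^{n-1}e^{-n}.$$
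Here we used $(j-1)!(n-j)!\ge(n-1)!/2^{n-1}$ and $n^{n-1}/(n-1)!\le e^n$. Since $w_jy_j=P(-y_j)/\prod_{i\ne j}(y_i-y_j)$, the bound follows. $\square$

### B.4 Proof of Lemma 5.3

We may assume $64MH\le pT$, since otherwise the bound exceeds $T$. As $H,M\ge1$, this gives $1/T\le\eta\le p/2$. We claim that
$$r^t(h)\le\mathbb E_t[\hat r^t(h)]\le r^t(h)+4\eta V(h)/p.\tag{3}$$
Note that $\mathbb E_t[Y^t]\in[p,1]$.

Suppose $\eta V(h)\le1$. We have $|Z-\bar Z|\le\eta Z^2$, so by (1) the mean of $Y^t\bar Z(h)$ is within $2\eta V(h)$ of $r^t(h)$. The bonus has mean between $2\eta V(h)$ and $2\eta V(h)/p$, and (3) follows. If instead $\eta V(h)>1$, then $\mathbb E_t[\hat r^t(h)]\in[2,2/p]$, and (3) follows from $|r^t(h)|\le1$.

Next, $\eta\hat r^t\le1+2\eta/p\le2$, and
$$\mathbb E_t[\hat r^t(h)^2]\le2V(h)+8\eta V(h)/p^2\le6V(h)/p.$$
Take expectations in (F3). Use the left side of (3) for the comparator $h$ and the right side for the average under $\pi^t$. This gives
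$$\mathbb E\sum_t\big(\langle\pi^t,c^t\rangle-c^t(h)\big)\le\frac H\eta+\frac{16\eta MT}p=8\sqrt{MHT/p}.$$
Rounds in which the deployment is not a draw from $\pi^t$ add at most $\gamma T$. $\square$

### B.5 Proof of Theorem 5.2

**(a)** By (F1), Lemma 4.2 applies with $m=O_{s,B}(\log 2T)$. Cauchy's estimate shows that $q^t$ is $(B/s)$-Lipschitz, so passing from $\mathcal H$ to $\mathcal C$ costs at most $B/s$. Apply Lemma 5.3.

**(b)** Take $\gamma=(\Lambda H/(pT))^{1/3}$. The claim is trivial if $\gamma>1$. Otherwise Lemmas 4.3 and 5.3 give regret at most $9\gamma T$ against $\mathcal H$. The cost is 1-Lipschitz in $u$, so passing to $\mathcal C$ adds at most 1.

**(c)** Set
$$c_1=g+\log C_0,\qquad A=\sqrt{2g\log T}-c_1-5g,\qquad\epsilon=e^{-A}.$$
If $A\le0$, the claim is trivial for large $C$. Assume $A>0$ and write $\ell_t=\ell(x^t,\cdot)$. The number $\delta$, the nodes and the weights depend only on $x^t$ and $\bar\theta^t$. We may therefore define them in every round, whether or not the user is seen.

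*Step 1: $\delta$ controls the user's regret.* Convexity at the anchors $\pm r_0e_i$ shows that each coordinate of $\nabla\ell_t(0)$ has absolute value at most $\delta/r_0$. Also $\ell_t(\bar\theta^t)-\ell_t(0)\le\delta$. So for every $\theta\in\mathcal C$,
$$\ell_t(\bar\theta^t)-\ell_t(\theta)\le K\delta,\qquad K=1+D\sqrt d/r_0.$$

*Step 2: bias.* Let $\bar\omega^t=\mathbb E_t[\omega^t]$, and suppose $\delta>\epsilon$. Consecutive grid points on a ray have losses differing by at most $\Lambda/J\le\delta/(2n)$. Thus $u_j$ exceeds its threshold by at most $\delta/(2n)$, and the nodes satisfy the hypothesis of Lemma 4.4. Hence $\bar\omega^t=\sum_jw_jq^t(u_j)$ lies in $[0,1]$, and $1-\bar\omega^t\le4\epsilon/\delta$. If $\delta\le\epsilon$, then $\bar\omega^t=0$. In both cases,
$$(1-\bar\omega^t)\big(\ell_t(\bar\theta^t)-\ell_t(\theta)\big)\le4K\epsilon.\tag{4}$$

*Step 3: variance.* For $\delta>\epsilon$ put $a=\log(1/\delta)\in[0,A)$. By the AM–GM inequality,
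$$\log|w_j|\le\frac{(A-a+g)(a+\log C_0)}{g}\le\frac{(A+c_1)^2}{4g}=:\log Q.$$
Since $\bar n^2\le C/\epsilon$,
$$\mathbb E_t[(\omega^t)^2]\le\Sigma^2:=\bar nNQ^2/\epsilon\le Cd\Lambda Q^2\epsilon^{-3}.$$
Our choice of $A$ gives
$$\log(Q^2\epsilon^{-5})=\frac{(A+c_1)^2}{2g}+5A\le\frac{(A+c_1+5g)^2}{2g}=\log T.$$
Therefore $\Sigma\le C\sqrt{d\Lambda}\,\epsilon\sqrt T$.

*Step 4: regret.* Take $\eta=D/(L\Sigma\sqrt T)$. Although $\omega^t$ can be negative, its mean $\bar\omega^t$ is not. So convexity and (F4) give
$$\mathbb E\sum_t\bar\omega^t\big(\ell_t(\bar\theta^t)-\ell_t(\theta)\big)\le\mathbb E\sum_t\langle\omega^t\nabla\ell_t(\bar\theta^t),\bar\theta^t-\theta\rangle\le\Lambda\Sigma\sqrt T.$$
Add (4), summed over $t$, and the exploration cost $\epsilon T$. We obtain
$$R_T\le\big(1+4K+C\sqrt d\,\Lambda^{3/2}\big)\epsilon T,\qquad \epsilon=e^{c_1+5g}e^{-\sqrt{2g\log T}}.\qquad\square$$

### B.6 Proof of Corollary 5.5

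Given the past, the rivals' current draws are independent of our own, so they form an admissible environment. Part (i) then restates the regret bound.

Part (ii) is the standard argument of Vetta (2002) and Blum et al. (2008). For $a,a^*\in[0,1]^k$, write $m_{-i}=\max_{j\ne i}a_j$. Then
$$\sum_i\big(\max\{a_i^*,m_{-i}\}-m_{-i}\big)\ge\max a^*-\max a,\qquad\sum_i(\max a-m_{-i})\le\max a.$$
Apply these with $a_i=1-\ell(x,\theta_i)$ and $a_i^*=1-\ell(x,\theta_i^*)$. The part of $U$ due to random choices is nonnegative and additive across services. Hence
$$\sum_i\big[U(\theta_i^*,\Theta_{-i})-U(\Theta)\big]\ge U(\Theta^*)-2U(\Theta).$$
Set $\Theta=\Theta^t$, sum over $t$ and take expectations. The left side is then at most $kR$. $\square$

### B.7 Proof of the Lower Bounds in Theorem 5.1

First let $d=1$ and let $T$ be large. Except in part (5), we use two i.i.d. environments $\sigma\in\{+,-\}$ and two user types, with losses
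$$\ell_+(\theta)=b+\delta\theta,\qquad\ell_-(\theta)=b+\delta(1-\theta).$$
Let $\Delta_\sigma(\theta)\ge0$ be the expected excess cost of $\theta$ per round in environment $\sigma$. We apply Lemma C.1, which defines $\beta$ and $C_1$.

**(1) Accuracy, Boltzmann users.** Take $b=1-\delta$. Parametrize the rivals by $P=q_W(1)$, which takes every value in $[p,\kappa p]$. For $u\in[1-\delta,1]$ put $\tau=e^{\alpha(1-u)}-1\le\alpha e^\alpha\delta$. Then
$$q_W(u)=\frac{(1+\tau)P}{1+\tau P}=(1+\tau)P\sum_{j<n}(-\tau P)^j+(-\tau P)^nq_W(u).\tag{5}$$
The first term on the right is a polynomial in $P$ of degree at most $n$ that vanishes at $0$. The second has absolute value at most $\tau^n$.

Let $P_0,\dots,P_n$ be the extreme points of the degree-$n$ Chebyshev polynomial rescaled to $[p,\kappa p]$, and let $q_0,\dots,q_n$ be the corresponding demand curves. Let $\lambda_i$ be the Lagrange weights for evaluation at $0$. Thus $\sum_i\lambda_iF(P_i)=F(0)$ whenever $\deg F\le n$.

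The $\lambda_i$ alternate in sign. Taking $F$ to be the Chebyshev polynomial and using $\cosh g=\frac{\kappa+1}{\kappa-1}$, we find $\sum_i|\lambda_i|=\cosh(gn)$. Put $\mu_i=\lambda_i/\cosh(gn)$. Using (5) for the last bound,
$$\sum_i|\mu_i|=1,\qquad\bar\mu:=\sum_i\mu_i\in[e^{-gn},2e^{-gn}],\qquad\Big|\sum_i\mu_iq_i(u)\Big|\le(\alpha e^\alpha\delta)^n.$$

In environment $\sigma$, draw the pair (type $s$, curve $q_i$) with probability $\frac12(|\mu_i|+\sigma s\mu_i)$. Type $s$ then has probability $\frac12(1+\sigma s\bar\mu)$, which is at least $1/4$ for large $n$. The mean loss is a constant plus $\sigma\delta\bar\mu\theta$, so $\Delta_++\Delta_-=\delta\bar\mu$. We may take $\beta=(\alpha e^\alpha\delta)^n$. Choose
$$n=\Big\lceil\sqrt{\tfrac{\log T}{2g}}\Big\rceil,\qquad\delta=\min\{1,(\alpha e^\alpha)^{-1}\}\,(2C_1T)^{-1/(2n)}.$$
Lemma C.1 gives average regret at least
$$cT\exp\Big(-\frac{\log T}{2n}-gn\Big)\ge ce^{-g}\,Te^{-\sqrt{2g\log T}}.$$

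**(2) Accuracy, bounded rational users.** Take $b=\delta=1/3$ and $\bar p=1-\zeta+p$. In environment $\sigma$, type $\sigma$ has probability $\bar p/(p+\bar p)$ and rival losses $0$. The other type has rival losses $1$. Whatever is deployed, each type is observed with probability $p\bar p/(p+\bar p)$. So $\beta=0$, while $\Delta_++\Delta_-=\frac{\bar p-p}{3(\bar p+p)}>0$. The regret is at least $cT$.

**(3) Welfare, both models.** Take $b=0$, $\delta=1$ and equally likely types. All rivals deploy a common random model $v\in[0,1]$, independent of the user. Let $q^v$ be the demand curve when all rival losses equal $v$. Then type $+$ has curve $q^v$ and type $-$ has curve $q^{1-v}$.

We need a law $\nu$ symmetric about $1/2$, and a signed measure $\mu$ of total mass zero with $|\mu|\le C\nu$, such that:

- $\bar q=\int q^v\,d\nu(v)$ has derivative at most $-c_0<0$;
- $\psi_+=\int q^v\,d\mu(v)$ and $\psi_-=\int q^{1-v}\,d\mu(v)$ are Lipschitz and vanish at $0$ and $1$;
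- $\int_0^1(\psi_+-\psi_-)=2$.

Under bounded rationality, take $\nu$ uniform and $d\mu=\frac6{1-\zeta}(2v-1)\,dv$. Then $\psi_\pm(u)=\pm6u(1-u)$.

For Boltzmann users, the five functions $1,q^v(0),q^v(1),q^{1-v}(0),q^{1-v}(1)$ are rational in $e^{-\alpha v}$. The function $I(v)=\int_0^1(q^v-q^{1-v})$ is strictly increasing, and $e^{\alpha I}$ is rational in $e^{-\alpha v}$. The logarithm of a nonconstant rational function is not rational, since its derivative has a simple pole. So $I$ lies outside the span of the five functions. Hence some finitely supported $\mu$ annihilates them and has $\int I\,d\mu=2$. Take $\nu$ uniform on the union of the support of $\mu$ and its reflection.

In environment $\sigma$ draw $v$ from $\nu+\sigma\epsilon\mu$, with $\epsilon=T^{-1/3}$. The mean cost is $F+\sigma\epsilon\Psi$, where
$$F(\theta)=\frac12\Big(\int_0^\theta\bar q+\int_0^{1-\theta}\bar q\Big),\qquad\Psi(\theta)=\frac12\Big(\int_0^\theta\psi_++\int_0^{1-\theta}\psi_-\Big).$$
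Let $\rho(\theta)=\min\{\theta,1-\theta\}$. Since $F(0)=F(1)$ and $F''\le-c_0$, we have $F-F(0)\ge c_0\rho/4$. Also $\Psi$ is Lipschitz and $\Psi(1)-\Psi(0)=1$. For small $\epsilon$ it follows that
$$\Delta_+\ge c\rho+\epsilon\mathbf 1\{\theta>\tfrac12\},\qquad\Delta_-\ge c\rho+\epsilon\mathbf 1\{\theta\le\tfrac12\}.$$
Because $\psi_\pm$ vanish at the endpoints, we may take $\beta=C\epsilon\rho$.

If $C_1\mathbb E_+\sum_t\beta(\theta^t)^2\le1/2$, Lemma C.1 gives average regret at least $\epsilon T/4$. Otherwise $\mathbb E_+\sum_t\rho(\theta^t)\ge c\epsilon^{-2}$, so the regret in environment $+$ is at least $c\epsilon^{-2}$. Either way the average regret is at least $cT^{2/3}$.

**(4) Market share, Boltzmann users.** Take $b=0$ and $\delta=1$, and fix all rivals at the model $1/2$. Both types have the curve $q(u)=1/(1+Ke^{\alpha(u-1/2)})$, with $K=k-1\ge1$. The sum
$$q(\theta)+q(1-\theta)=1-\frac{K^2-1}{1+K^2+2K\cosh(\alpha(\theta-\frac12))}$$
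is maximized at both endpoints. Give type $\sigma$ probability $(1+\epsilon)/2$ in environment $\sigma$. Comparing with $\theta=0$ in environment $+$ and with $\theta=1$ in environment $-$ gives $\Delta_++\Delta_-\ge\epsilon(q(0)-q(1))$. Take $\beta=\epsilon=(2C_1T)^{-1/2}$. The average regret is at least $c\sqrt T$.

**(5) Market share, bounded rational users.** This is the usual obstruction to learning thresholds online. Draw $\theta^*$ uniformly from $[0,1]$. In round $t$, the rivals deploy the midpoint of the dyadic interval fixed by the first $t-1$ binary digits of $\theta^*$. The user has loss $\theta$ if digit $t$ is $0$, and loss $1-\theta$ otherwise.

Almost surely $\theta^*$ beats the rivals in every round. Digit $t$ is independent of the earlier digits and of $\theta^t$, so the service wins a rational choice with probability at most $1/2$. Hence some fixed $\theta^*$ gives regret at least $(1-\zeta)T/2$.

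**General $d$.** In (1), (2) and (5), use the first coordinate only. In (3) and (4), split time into $d$ blocks of length $\lfloor T/d\rfloor$, and use constant losses in any remaining rounds. Block $j$ runs the construction on coordinate $j$ with an independent uniform sign $\sigma_j$. Earlier blocks reveal nothing about $\sigma_j$, and the comparator can be optimized one coordinate at a time. So the average regrets add, giving $cd^{1/3}T^{2/3}$ and $c\sqrt{dT}$. $\square$

### B.8 Proof of Proposition 5.6

**(i)** Draw one user $x$ uniformly from the unit sphere and use it in every round. Let $\ell(x,\theta)=(1-\langle x,\theta\rangle)/2$, and let the rival losses be $1/4$. The service can be chosen only if $\langle x,\theta\rangle\ge1/2$. For fixed $\theta$ this has probability at most $e^{-d/8}$, by the spherical cap bound.

Apply a union bound to the models that the algorithm would deploy if it were never chosen. With probability at least $1/2$, every deployed model has loss above $1/4$. Each of the three costs is then at least $1/4$ in every round, while $\theta=x$ has cost $0$.

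**(ii)** The cost is $q_W(u)u+(1-q_W(u))\bar v$, where $\bar v=\sum_je^{-\alpha v_j}v_j/W$. The quantity $\alpha\bar v+\log W$ is the entropy of the vector $(e^{-\alpha v_j}/W)_j$. Start with all $v_j=1/2$ and perturb two of them while keeping $W$ fixed. This gives two rival profiles with the same $W$ and with $\bar v_1\ne\bar v_2$.

Use equally likely types with losses $\theta$ and $1-\theta$. In environment $\sigma$, give the first profile to type $\sigma$ and the second to the other type. The observations have the same law in both environments. The mean cost is
$$F_\sigma(\theta)=F_0(\theta)+\sigma\,\frac{\bar v_1-\bar v_2}4\big(q_W(1-\theta)-q_W(\theta)\big),$$
where $F_0$ is smooth and symmetric about $1/2$.

By symmetry, $F_+$ and $F_-$ have the same minimum value. A common minimizer would thus satisfy $q_W(\theta)=q_W(1-\theta)$, so it would be $1/2$. But $F_+'(1/2)\ne0$, so there is none. By compactness $\Delta_++\Delta_-\ge c$, and Lemma C.1 applies with $\beta=0$. $\square$

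## C. Supporting Lemma

**Lemma C.1 (Two-point method).** *Consider two i.i.d. environments with the same two user types, each of probability at least $c$, under Boltzmann choice or bounded rationality with $\zeta\in(0,1)$. Suppose that when $\theta$ is deployed, the probability of observing each type differs between the environments by at most $\beta(\theta)$. There is a constant $C_1\ge1$ such that, if*
$$C_1\,\mathbb E_+\sum_t\beta(\theta^t)^2\le\frac12\qquad\text{and}\qquad\Delta_++\Delta_-\ge\Delta\ \text{ everywhere},$$
*then the average of the two regrets is at least $T\Delta/4$.*

*Proof.* An observation is one of the two types or nothing. Demand curves are bounded away from $0$ and $1$, so all three outcomes have probability bounded below by a constant. Bounding KL divergence by $\chi^2$ divergence, one round contributes at most $C_1\beta(\theta^t)^2$.

By the chain rule and Pinsker's inequality, the two laws of the history, including the algorithm's randomness, are within $1/2$ in total variation. Integrating against their minimum gives
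$$\mathbb E_+\Delta_+(\theta^t)+\mathbb E_-\Delta_-(\theta^t)\ge\Delta/2$$
for every $t$. Sum over $t$ and divide by two. $\square$
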